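# Stationary ε-Nash Equilibria in Turn-Based Stochastic Games Can Require Double-Exponentially Small Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

A strategy profile is an ε-Nash equilibrium (ε-NE) when unilateral deviations gain at most ε. We study stationary ε-NEs of turn-based stochastic games with terminal rewards in $[0,1]$. Asadi, Brice, Chatterjee and Thejaswini (2025) conjectured that whenever such an equilibrium exists, there is one with a fixed-point representation of polynomial size.

We disprove the conjecture with two players, a constant ε, and no payoff constraints. We construct games with $O(n)$ edges that have a stationary ε-NE for every $\varepsilon>0$. For $\varepsilon\le10^{-4}$, each of these equilibria uses a positive probability of at most $(400\varepsilon)^{2^n}$, and its play has double-exponential expected length. With three players, double-exponentially small probabilities can be unavoidable even when an exact stationary equilibrium exists. Under a payoff constraint, this holds for every fixed $\varepsilon<1/2$.

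Two-player games nevertheless admit short certificates. Deciding whether such a game has a stationary ε-NE for every $\varepsilon>0$ is NP-complete, with or without payoff constraints, and the limit payoffs of these equilibria form a finite union of rectangles. For three players, the same problem is $\exists\mathbb R$-hard.

## 1 Introduction

Stochastic games on graphs describe systems in which several agents, each with its own goal, act in a random environment. In verification and synthesis, an equilibrium of such a game is meant to become a controller. The simplest controllers are stationary strategies. They use no memory, so their whole complexity lies in their probabilities.

For zero-sum games, the precision needed depends on whether the players move simultaneously. Near-optimal play in concurrent reachability games can require double-exponentially small probabilities [HKM09], whereas turn-based games need no randomisation at all [Con92].

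Exact stationary equilibria of non-zero-sum turn-based games are more complicated. They can be irrational [UW11], and their existence is $\exists\mathbb R$-complete [HS20]. Asadi, Brice, Chatterjee and Thejaswini [ABCT25] gave a five-player game in which a payoff constraint forces them to use double-exponentially small probabilities. In that game, the small probabilities disappear once an error ε is allowed. The authors conjectured that this always happens: if a stationary ε-NE with payoffs in given intervals exists, then one can be written in fixed-point notation with polynomially many bits.

**Our setting.** We use the model of [ABCT25]. Games are turn-based, rewards in $[0,1]$ are paid at terminal vertices, and infinite plays pay zero. All equilibria are stationary. Besides the conjecture, we study the classical existence question for this model: does a given game have an ε-NE for *every* $\varepsilon>0$? We call it the *limit existence problem*.

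**Our results.**

1. The conjecture fails for two players, constant ε, and no payoff constraints (Theorem 6). Every ε-NE of our games also has double-exponential expected duration, which no change of representation can repair.
2. With three players it fails even under the promise, made in [ABCT25], that an exact equilibrium exists. With a payoff constraint, it fails for every fixed $\varepsilon<1/2$ (Theorem 11). Under that promise, three players are necessary (Remark 5).
3. The limit existence problem is NP-complete for two players and $\exists\mathbb R$-hard for three (Theorems 2 and 13).

For positive two-player instances with $m$ edges, probabilities of order $\varepsilon^{K}$ with $K=2^{O(m)}$ suffice as $\varepsilon\to0$ (Theorem 2). By Theorem 6, $K=2^{\Omega(m)}$ can be necessary.

### Technical overview

**Upper bound.** With two players, the randomisation of one player can be recovered from the best-response values of the other. For ε-NEs this does not separate the players. The cost of a mistake is its size times the number of times it is made, and that number depends on both strategies. We show that only orders of magnitude matter in this product. Values and visit counts lie in a polyhedral cone, and their interaction reduces to a linear system on exponents.

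**Small probabilities.** An additive error hides rare events. However, a player who can repeat an experiment until it ends observes the *ratio* of two probabilities, however small they are. To square a probability, we need the same vertex to take part in two experiments, although its successors are fixed. We build gadgets that achieve this. With two players, one experiment is the equilibrium play and the other is a deviation. With three, the experiments are deviations of two different players.

**Hardness results.** We remove payoff constraints, without adding players, by means of a two-player game that has no approximate equilibrium. Hardness then follows from subset sum and from quadratic equations.

**Related work.** Double-exponential lower bounds are known for concurrent games, including non-zero-sum ones [HKM09, CHI17]. Succinct notations for such probabilities give upper bounds for a single given ε [FM13a, BIT24, ABCT25]. Most recently, Asadi and Chatterjee [AC26] used gaps between values to place zero-sum value approximation in TFNP. Our certificates cover all ε at once, in the spirit of the monomial strategies of Frederiksen and Miltersen [FM13b].

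The recovery of strategies from values is due to Hansen and Nie [HN25], who used it for exact equilibria of discounted two-player games. Comparing Markov chains through spanning forests goes back to Freidlin and Wentzell [FW84]; see also Solan [Sol03].

Games without stationary equilibria are known [FTV96, Umm10], and Ummels [Umm10] and Hansen and Sølvsten [HS20] used them to remove constraints on exact equilibria. We follow that idea, with a gadget that needs only two players and tolerates a constant error.

## 2 Preliminaries

**Games.** A *game* has a finite directed graph $(V,E)$, an initial vertex $v_0$, and players $1,\dots,k$. The vertices without outgoing edges form the set $T$ of *terminals*. A terminal $t$ pays player $i$ a rational reward $\mu_i(t)\in[0,1]$, and infinite plays pay $0$. Every other vertex either belongs to the set $V_i$ of some player $i$, or is *stochastic* and carries a rational distribution of full support on its outgoing edges.

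**Strategies, values and regrets.** A stationary *profile* $\bar\sigma$ chooses a distribution on the outgoing edges of every player's vertex. We write $\sigma(vw)$ for the probability of the edge $vw$, also when $v$ is stochastic. For a fixed profile:

- $u_i(v)$ is the expected reward of player $i$ from $v$;
- $\mathrm{val}_i(v)$ is the supremum of that reward when $i$ alone changes strategy;
- $r_i(v)=\mathrm{val}_i(v)-u_i(v)$ is the *regret* of $i$ at $v$.

A function $\varphi$ is *harmonic* at $v$ if $\varphi(v)=\sum_w\sigma(vw)\varphi(w)$. A function $\varphi:V\to\mathbb R_{\ge0}$ is *excessive* for $i$ if:

- $\varphi=\mu_i$ on $T$;
- $\varphi(v)\ge\varphi(w)$ for every edge $vw$ with $v\in V_i$;
- $\varphi(v)\ge\sum_w\sigma(vw)\varphi(w)$ at every other non-terminal vertex.

We use a standard fact on Markov decision processes with non-negative rewards.

**Lemma 1** ([Put94, Section 7.2]). *The function $\mathrm{val}_i$ is the least excessive function for $i$, and it is harmonic outside $V_i\cup T$. No strategy of $i$, even with memory, obtains more than $\mathrm{val}_i(v)$ from $v$.*

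Since $u_i$ is harmonic outside $T$, every non-terminal vertex $v$ satisfies

$$r_i(v)=\sum_w\sigma(vw)\Big(r_i(w)+\mathbf 1[v\in V_i]\big(\mathrm{val}_i(v)-\mathrm{val}_i(w)\big)\Big).\tag{1}$$

All terms of this sum are non-negative.

**Equilibria.** A profile is an *ε-NE* if $r_i(v_0)\le\varepsilon$ for all $i$, and an *NE* if this holds with $\varepsilon=0$. Given thresholds $\bar x,\bar y\in[0,1]^k$, an *ε-constrained NE* is an ε-NE with $x_i-\varepsilon\le u_i(v_0)\le y_i+\varepsilon$ for all $i$. A *limit payoff* is a limit of payoff vectors of ε-NEs as $\varepsilon\to0$.

**Problem (Limit existence).** Given a game and rational thresholds $\bar x,\bar y$, is there an ε-constrained NE for every $\varepsilon>0$?

The problem is *unconstrained* when $\bar x=\bar0$ and $\bar y=\bar1$.

## 3 Certifying ε-Nash equilibria for every ε

**Theorem 2.** *For two-player games, the limit existence problem is in NP. Moreover, every positive two-player instance with $m$ edges has, for all small $t>0$, an $O(t)$-constrained NE whose non-zero probabilities are $\Omega(t^K)$, where $K\le2^{O(m)}$. The constants in $O(t)$ and $\Omega(t^K)$ depend on the instance.*

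We first express regrets through expected numbers of edge traversals. We then collect all linear conditions in a cone. The certificate describes how a sequence of equilibria approaches the boundary of that cone.

**Normalisation.** Delete the vertices that cannot be reached from $v_0$. Replace each player's vertex with more than two successors by a binary tree with the same owner. Payoffs and values are preserved, and each original probability becomes a product of at most $m$ new ones. Finally, add a new stochastic initial vertex $v_0$ with one outgoing edge $e_0$ and no incoming edge.

**Flows.** Let $S$ be the *support* of a profile, that is, its set of edges of positive probability. Let $Z$ be the set of recurrent vertices of its Markov chain, where terminals count as absorbing. Let $E_S$ consist of the edges of $S$ whose source lies outside $Z$ and is reachable from $v_0$ along $S$. Both $Z$ and $E_S$ depend only on $S$.

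The *flow* $f_e$ of an edge $e\in E_S$ is its expected number of traversals, which is finite and positive. For $e=vw\in E_S$ and a function $\varphi$, define the *loss*

$$\ell_{i,e}(\varphi)=\mathbf 1[v\in V_i]\,(\varphi(v)-\varphi(w))+\mathbf 1[w\in Z\setminus T]\,\varphi(w).$$

If $\varphi=\mu_i$ on $T$ and $\varphi$ is harmonic outside $V_i\cup T$, then

$$\varphi(v_0)-u_i(v_0)=\sum_{e\in E_S}f_e\,\ell_{i,e}(\varphi).\tag{2}$$

To see this, telescope $\varphi$ along the play until it enters $Z$, and take expectations. The increments at harmonic vertices cancel, and a play that enters $Z\setminus T$ pays $0$.

**Lemma 3.** *Suppose that two profiles have the same support $S$, and that their probabilities on each edge of $E_S$ differ by a factor of at most $c$. Then their flows differ by a factor of at most $c^{2|V|+1}$.*

*Proof.* Restrict the chain to its reachable vertices. The weight of a directed forest is the product of its edge probabilities. By the tree formula for the Green function [FW84, PT18], the expected number of visits to $v\notin Z$ is a quotient. Its numerator is the total weight of the spanning forests with root set $Z\cup\{v\}$ in which $v_0$ leads to $v$. Its denominator is the total weight of those with root set $Z$. Each weight has at most $|V|$ factors, and $f_{vw}$ is this quotient times $\sigma(vw)$. ∎

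**Patterns.** A *pattern* consists of a support $S$ and signs $s_{i,e}\in\{-1,0,1\}$, for each player $i$ and each edge $e\in E$, such that:

- $s_{i,e}\ge0$ whenever $e$ leaves a vertex of $i$;
- if a vertex of the opponent of $i$ has one outgoing edge $e$ in $S$, then $s_{i,e}=0$;
- if it has two outgoing edges $e,e'$ in $S$, then $s_{i,e}=-s_{i,e'}$.

By Lemma 1, every profile has a pattern, in which $s_{i,vw}$ is the sign of $\mathrm{val}_i(v)-\mathrm{val}_i(w)$.

**The cone of a pattern.** Consider non-negative vectors with the following coordinates: $f_e$ and $\ell_{i,e}$ for $e\in E_S$; $\varphi_i(v)$ for $v\in V$; $d_{i,e}$ whenever $s_{i,e}\ne0$; an error $\xi$; and four slacks. Write $\omega=f_{e_0}$. The cone $C$ is defined by these homogeneous linear equations:

- at each source of an edge of $E_S$ other than $v_0$, the inflow of $f$ equals its outflow, and at stochastic vertices the outflow splits in the prescribed proportions;
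- $\varphi_i=\omega\mu_i$ on $T$, and $\varphi_i$ is harmonic at stochastic vertices;
- $\varphi_i(v)-\varphi_i(w)=s_{i,vw}\,d_{i,vw}$ for every edge, where the right side is $0$ if the sign is $0$;
- $\ell_{i,e}=\ell_{i,e}(\varphi_i)$;
- the slacks equal $\varphi_i(v_0)-x_i\omega+\xi$ and $y_i\omega-\varphi_i(v_0)+\xi$.

There are $N=O(m)$ coordinates. The cone has a finite set of rational generators, each of polynomial bit size, and every point of $C$ is a non-negative combination of at most $N$ of them [Sch86].

*Proof of Theorem 2.*

*Procedure.* Guess a pattern, and a set $J$ of coordinates that contains $\xi$, all $f_e$ and all $d_{i,e}$. For each $a\in J$, guess an integer $\kappa(a)$ and a rational vector $\gamma^a\in C$, supported in $J$, with $\gamma^a_a>0$. Accept if the following hold.

- **(E1)** $\kappa(b)\le\kappa(a)$ whenever $\gamma^a_b>0$.
- **(E2)** $\kappa(\omega)=0$ and $\kappa(\xi)\ge1$.
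- **(E3)** $\kappa(f_e)+\kappa(\ell_{i,e})\ge1$ whenever $\ell_{i,e}\in J$.
- **(E4)** $\kappa(f_e)+\kappa(d_{i,e})=\kappa(f_{e'})+\kappa(d_{i,e'})$ whenever $e,e'\in E_S$ are the two edges leaving a vertex of the opponent of $i$, and $s_{i,e}\neq0$.

*Soundness.* Put $z(t)=\sum_{a\in J}t^{\kappa(a)}\gamma^a\in C$. By (E1), each coordinate $a\in J$ is $\Theta(t^{\kappa(a)})$ as $t\to0$. The other coordinates vanish. By (E2), we can rescale $z(t)$ so that $\omega=1$ without changing these orders.

Define a profile $\bar\sigma^t$ with support $S$. At a vertex of the opponent of $i$ with two edges $e,e'\in S$, give $(e,e')$ probabilities proportional to:

- $(d_{i,e'},d_{i,e})$, if $s_{i,e}\ne0$;
- $(f_e,f_{e'})$, if $s_{i,e}=0$ and $e\in E_S$;
- $(1,1)$, otherwise.

Then $\varphi_i$ is harmonic outside $V_i\cup T$ and excessive for $i$. Hence $\mathrm{val}_i\le\varphi_i$.

Compare $\bar\sigma^t$ with the profile obtained from it by splitting in proportion to $f$ on all of $E_S$. The flow of the latter is exactly $f$, because the visit equations of a transient chain have a unique solution. By (E4), the probabilities of the two profiles differ by factors that stay bounded as $t\to0$. By Lemma 3, the flow of $e$ under $\bar\sigma^t$ is therefore $\Theta(t^{\kappa(f_e)})$.

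Now (2) and (E3) give $\varphi_i(v_0)-u_i(v_0)=O(t)$, so both regrets are $O(t)$. Also $x_i-\xi\le\varphi_i(v_0)\le y_i+\xi$ with $\xi=O(t)$. Thus $\bar\sigma^t$ is an $O(t)$-constrained NE.

*Completeness.* For each $j\ge1$, take a $(1/j)$-constrained NE. Pass to a subsequence with a common pattern. The flows, the values $\varphi_i=\mathrm{val}_i$ and the error $\xi=2/j$ determine a point $z^j\in C$. Pass to a further subsequence on which these points have the same support $J$.

Write $z^j$ as a combination of at most $N$ generators. For each $a\in J$, one term contributes at least $z^j_a/N$ to coordinate $a$. Along a subsequence, this term is always a multiple of the same generator $\gamma^a$. If $\gamma^a_b>0$, then

$$z^j_b\ge\frac{\gamma^a_b}{N\gamma^a_a}\,z^j_a.$$

In particular, $\gamma^a$ is supported in $J$.

Let $X^j(a)=-\log z^j_a$ for $a\in J$. These vectors satisfy (E1) up to an additive constant. They satisfy (E4) exactly, since harmonicity gives $f_ed_{i,e}=f_{e'}d_{i,e'}$. We have $X^j(\omega)=0$ and $X^j(\xi)\to\infty$. Finally, (2) gives $f_e\ell_{i,e}\le1/j$, so the left sides in (E3) tend to infinity.

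Write (E1)–(E4) as $A\kappa\ge0$, $B\kappa\ge1$. We have shown that $AX^j$ is bounded below and that every entry of $BX^j$ tends to infinity. If the system were infeasible, Farkas' lemma would give row vectors $p,q\ge0$ with $q\ne0$ and $pA+qB=0$. Multiplying by $X^j$ gives a contradiction.

By Cramer's rule, some solution consists of quotients of subdeterminants of the augmented matrix, with a common denominator. Clearing that denominator preserves the system. Every row has Euclidean norm at most $2$, so Hadamard's inequality gives an integer solution with $|\kappa(a)|\le2^N$. The certificate thus has polynomial size.

The non-zero probabilities of $\bar\sigma^t$ are $\Omega(t^{2^{N+1}})$. Undoing the normalisation multiplies this exponent by at most $m$. ∎

**Corollary 4.** *The limit payoffs of a two-player game form a finite, possibly empty, union of products of two closed intervals.*

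*Proof.* Apply the completeness argument with both thresholds equal to a given limit payoff. Rationality was used there only to bound the size of the generators. Call the resulting pattern, set $J$ and exponents the *type* of the payoff. There are finitely many types.

Take several payoffs of one type and their rescaled families $z(t)$. Keep one of the flows $f$. Replace each $\varphi_i$ by a convex combination of the corresponding functions, with weights chosen separately for $i=1$ and $i=2$. The equations on $\varphi_i$, $d_{i,e}$ and $\ell_{i,e}$ are preserved, as are the orders of these coordinates. The soundness argument then gives $O(t)$-NEs with payoffs $\varphi_i(v_0)+O(t)$.

Hence, for each type, the product of the convex hulls of its two projections consists of limit payoffs. The set of limit payoffs is closed, so we may take closures. ∎

**Remark 5.** If a two-player instance has an exact constrained NE, it has one with rational probabilities of polynomial size. This is the undiscounted form of an observation in [HN25]. Take the point of $C$ given by the NE, with $\xi=0$. Its losses vanish by (2). The sum of the at most $N$ generators that express it has the same support and polynomial size. The profile built from this sum, as in the soundness proof, meets the constraints and has no regret by (2).

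## 4 Small probabilities cannot be avoided

**Theorem 6.** *For every $n$, there is a two-player game with $O(n)$ vertices and edges, whose rewards and probabilities come from a fixed finite set, with the following properties.*

1. *It has an ε-NE for every $\varepsilon>0$.*
2. *For $0<\varepsilon\le10^{-4}$, every ε-NE gives some edge a probability in $\big(0,(400\varepsilon)^{2^n}\big]$, and its play has expected length at least $(400\varepsilon)^{-2^n}/10$.*

We first prove a version with payoff constraints, and then remove them.

### 4.1 Construction of the game $\mathcal G_n$

There are three terminals:

$$W=(1,\tfrac12),\qquad L=(0,\tfrac12),\qquad\top=(1,1).$$

The thresholds are $\bar x=\bar y=(\frac12,\frac12)$.

A *switch* $S(w,w')$ is a fresh vertex of player 1 with two fresh successors, both owned by player 2:

- a *toll*, with successors $w$ and $L$ (only $L$ if $w=L$);
- an *alarm*, with successors $w'$ and $\top$.

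The equilibrium play will continue to $w$, while a deviating player 1 can continue to $w'$.

A *coin* is a vertex of player 2 with a success edge and a failure edge. Each stage $j=0,\dots,n+1$ has coins $c_j,a_j,b_j$, and there are two more coins $g^+,g^-$. There is also a *hub* $h$, owned by player 1. In the table, $c_{n+2}$ stands for $h$.

| Coin | On success | On failure |
|---|---|---|
| $c_j$ | $S(L,g^-)$ | $S(a_j,h)$ |
| $a_j$ | $S(b_j,g^+)$ | $S(c_j,h)$ |
| $b_j$ | $S(c_{j+1},g^+)$ | $S(c_j,h)$ |
| $g^+$ | $W$ | $h$ |
| $g^-$ | $L$ | $h$ |

The hub has the following successors:

- a stochastic vertex $s$, which moves uniformly to $g^+$ or $g^-$;
- for each $j\ge1$ and $d\in\{a_j,b_j\}$, an alarm of player 2 with successors $\top$ and $s_d$, where the stochastic vertex $s_d$ moves uniformly to $d$ or $c_{j-1}$.

The initial vertex is $v_0=S(c_0,h)$. We use the name of a coin also for its success probability.

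The equilibrium play has to cross all stages, which forces $c_j$ to be much smaller than $a_jb_j$. Deviations through $s_d$ force $a_j$ and $b_j$ to be at most about $c_{j-1}$.

**Lemma 7.** *For $\varepsilon\le1/100$, every ε-constrained NE of $\mathcal G_n$ satisfies $0<c_n\le(16\varepsilon)^{2^n}$. Its play has expected length at least $1/(2c_n)$.*

*Proof.* Both players satisfy $\mathrm{val}_i(v_0)\le\frac12+2\varepsilon$.

*Alarms are rare.* Let $\alpha$ be the probability of visiting an alarm. From every vertex, player 2 can force termination, by moving to a terminal at every toll, at every alarm and at $g^\pm$. This gives her at least $\frac12$, and from an alarm it gives her $1$. She can follow the profile until the first alarm or until time $M$, and then do so. Letting $M\to\infty$ gives $\mathrm{val}_2(v_0)\ge\frac12+\frac\alpha2$. Hence $\alpha\le4\varepsilon$.

*The hub is reached.* Let $\eta=\mathrm{val}_1(h)$. Since $\top$ pays player 1 the maximal reward, an alarm is worth at least as much to him as its other successor. Therefore

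$$\mathrm{val}_1(S(w,w'))\ge\mathrm{val}_1(w')\quad\text{and}\quad\eta\ge\mathrm{val}_1(s_d).\tag{3}$$

Let $\rho=g^+/(g^++g^-)$, with $\rho=0$ if both vanish. Player 1 obtains $\rho$ from $h$ by always choosing $s$. Applying (3) at $v_0$ gives $\rho\le\eta\le\frac12+2\varepsilon$.

Let $\pi$ be the probability of reaching $h$ before any alarm. A play without alarms pays player 1 only if it reaches $h$ and then cycles through $s$ until it ends in $W$. This has probability at most $\pi\rho$. Thus $\frac12-\varepsilon\le\alpha+\pi\rho$, which gives

$$\rho\ge\tfrac12-5\varepsilon,\qquad\pi\ge\frac{1-10\varepsilon}{1+4\varepsilon}.$$

In particular, $g^+>0$, and we have $g^-/g^+\le11/9$, $\eta/(1-\eta)\le13/12$ and $(1-\pi)/\pi\le16\varepsilon$.

*Deviations compare coins.* We have $\mathrm{val}_1(g^+)=\eta+g^+(1-\eta)$ and $\mathrm{val}_1(g^-)=\eta-g^-\eta$. For $j\ge1$ and $d\in\{a_j,b_j\}$, the inequalities (3) give

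$$\eta\ge\mathrm{val}_1(s_d)\ge\eta+\tfrac12\,d\,g^+(1-\eta)-\tfrac12\,c_{j-1}\,g^-\eta.$$

Since $\frac{11}9\cdot\frac{13}{12}\le\frac43$, we obtain

$$a_j,\,b_j\le\tfrac43\,c_{j-1}.\tag{4}$$

*The play multiplies coins.* To reach $h$ before any alarm, the play must cross every stage. A round of stage $j$ starts at $c_j$. Without visiting an alarm, it leaves for the next stage with probability at most $(1-c_j)a_jb_j$, and it returns to $c_j$ with probability at most $(1-c_j)(1-a_jb_j)$. Since $\pi>0$, we have $a_jb_j>0$. Summing the geometric series gives

$$\pi\le\frac{(1-c_j)a_jb_j}{c_j+(1-c_j)a_jb_j}\le\frac{a_jb_j}{c_j+a_jb_j}.$$

Hence $c_j\le16\varepsilon\,a_jb_j$.

It follows that $c_0\le16\varepsilon$ and, by (4), that $c_j\le16\varepsilon\cdot\frac{16}9c_{j-1}^2\le c_{j-1}^2$. Also $c_n\ge\frac34a_{n+1}>0$.

Finally, the coin $a_{n+1}$ succeeds at least once with probability at least $\pi$. Its expected number of visits is therefore at least $\pi/a_{n+1}\ge3\pi/(4c_n)\ge1/(2c_n)$. ∎

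**Lemma 8.** *The game $\mathcal G_n$ has an ε-constrained NE for every $\varepsilon>0$.*

*Proof.* Fix $t,\tau\in(0,\frac12]$. Player 1 chooses the toll at every switch, and $s$ at the hub. Player 2 never moves to $\top$, and moves to $L$ with probability $\tau$ at every toll with two successors. She sets

$$a_0=b_0=1,\qquad c_j=t\,a_jb_j,\qquad a_{j+1}=b_{j+1}=c_j,\qquad g^+=g^-=\tau/2.$$

The play ends almost surely in $W$ or $L$, so $u_2(v_0)=\frac12$. Player 1 never enters an alarm, so player 2 cannot reach $\top$ and has no regret.

With $\tau=0$, each stage would fail with probability $c_j/(c_j+(1-c_j)a_jb_j)\le2t$. As $\tau\to0$, the probability of reaching $h$ tends to its value at $\tau=0$, by monotone convergence over finite paths. Choosing first $t$ and then $\tau$ small enough, we get $\frac12-\varepsilon\le u_1(v_0)\le\frac12$.

It remains to show that $\mathrm{val}_1(v_0)\le\frac12$. Let $\varphi=\mu_1$ on terminals, and put:

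- $\varphi(h)=\varphi(s)=\varphi(s_d)=\frac12$ and $\varphi(g^\pm)=\frac12\pm\frac\tau4$;
- $\varphi(c_j)=\frac12-\frac{c_j\tau}4$, and $\varphi(d)=\frac12+\frac{d\tau}4$ for $d\in\{a_j,b_j\}$;
- $\varphi(w')$ at every switch $S(w,w')$, and at every alarm that leads to $w'$;
- $(1-\tau)\varphi(w)$ at the toll of $S(w,w')$.

This function is harmonic outside $V_1\cup T$. At $s_d$, this uses $d=c_{j-1}$. All successors of $h$ have value $\frac12$. Every toll has value at most $(1-\tau)(\frac12+\frac\tau4)\le\frac12-\frac\tau4$, and every switch has value at least $\frac12-\frac\tau4$. So $\varphi$ is excessive for player 1, and $\varphi(v_0)=\frac12$. ∎

### 4.2 Removing the constraints

We define a two-player game $\mathcal N$. For $\{i,j\}=\{1,2\}$:

- at $p_i$, player $i$ moves to $p_j$ or $q_j$;
- at $q_i$, player $i$ moves to $t_i$ or $s_i$;
- the stochastic vertex $s_i$ moves uniformly to $t_i'$ or $p_i$;
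- the terminal $t_i$ pays $4/6$ to $i$ and $1$ to $j$;
- the terminal $t'_i$ pays $5/6$ to $i$ and $1/6$ to $j$.

The initial vertex moves uniformly to $p_1,p_2,q_1,q_2$. Let $\varepsilon_0=1/336$ and $\nu=7/24$.

**Lemma 9.** *The game $\mathcal N$ has no $\varepsilon_0$-NE. At its initial vertex, $\mathrm{val}_1\ge\nu$ for every strategy of player 2, with equality for some strategy.*

*Proof.* Multiply all rewards by $6$. Write $\alpha_i=\sigma(p_iq_j)$ and $\beta_i=\sigma(q_it_i)$. By (1), an $\varepsilon_0$-NE has all regrets at most $\delta=24\varepsilon_0=1/14$ at each of $p_1,p_2,q_1,q_2$.

Suppose $\alpha_j>0$. By choosing $p_j$ and $s_i$, player $i$ reaches $t'_i$ almost surely from $p_1$, $p_2$ and $q_i$. So $\mathrm{val}_i\ge5$ at these vertices, and (1) gives $\beta_i\le\delta$. Given that a visit to $q_i$ ends the game, it then ends in $t_i$ with probability $2\beta_i/(1+\beta_i)\le2\delta$. Up to symmetry, there are three cases.

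- *$\alpha_1=\alpha_2=0$.* Then $u_1(p_1)=0$, whereas $\mathrm{val}_1(p_1)\ge\frac12>\delta$.
- *$\alpha_1,\alpha_2>0$.* Then $u_1(p_1)+u_2(p_1)\le6+8\delta$, whereas the two values sum to at least $10$. The regrets sum to more than $2\delta$.
- *$\alpha_1>0=\alpha_2$.* Player 1 cannot reach $q_1$ from $p_1$, so $\mathrm{val}_1(p_1)\le1+10\delta$ and $\mathrm{val}_1(s_1)\le3+5\delta\le\frac72$. As $\mathrm{val}_1(q_1)\ge4$, equation (1) gives $1-\beta_1\le2\delta$. Then $\mathrm{val}_2(p_2)\ge6(1-2\delta)=5+2\delta$, whereas $u_2(p_2)\le5$.

Each case is a contradiction.

For the second claim, the choice $\alpha_1=\beta_1=1$ forces termination. It gives player 1 at least $1$ from $p_1,p_2,q_2$, and $4$ from $q_1$. When $\alpha_2=\beta_2=0$, he cannot do better. Averaging and dividing by $6$ gives $7/24$. ∎

**Lemma 10.** *Let $(\mathcal G,\bar x,\bar y)$ be an instance with $k\ge2$ players, and let $M=2k+1$. By adding $O(k)$ vertices and edges, one obtains a game $\mathcal G'$ with the same players such that:*

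1. *for every $\varepsilon\ge0$, each ε-constrained NE of $\mathcal G$ extends to an ε-NE of $\mathcal G'$;*
2. *for $\varepsilon\le\varepsilon_0/(4M)$, each ε-NE of $\mathcal G'$ restricts to a $5M\varepsilon$-constrained NE of $\mathcal G$.*

*Proof.* For each player $i$, take a copy $\mathcal N_i$ of $\mathcal N$. In it, $i$ acts as player 1, some other player acts as player 2, and the rest receive $0$. Let $[c]$ be a terminal that pays $c$ to $i$ and $0$ to the others.

Player $i$ owns two new *checkers*. Each has a safe and a risky successor, which are stochastic and move uniformly to the two targets shown. Here $v_0$ is the initial vertex of $\mathcal G$.

| Checker | Safe | Risky |
|---|---|---|
| lower | $v_0,\ [\nu]$ | $[x_i],\ \mathcal N_i$ |
| upper | $[y_i],\ [\nu]$ | $v_0,\ \mathcal N_i$ |

The new initial vertex moves uniformly to $v_0$ and the $2k$ checkers.

For the first claim, choose every safe successor, and hold $i$ to the value $\nu$ in $\mathcal N_i$. The regret of $i$ at the lower checker is $\frac12\max\{r_i(v_0),x_i-u_i(v_0)\}\le\varepsilon$. At the upper checker it is $\frac12\max\{0,\mathrm{val}_i(v_0)-y_i\}\le\varepsilon$. Any other player $j$ has regret at most $\frac12r_j(v_0)$ at these checkers. Averaging proves the claim.

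For the second claim, all regrets at $v_0$ and at the checkers are at most $\varepsilon'=M\varepsilon\le\varepsilon_0/4$. Let $\rho$ be the probability of the risky successor at a checker of $i$. Some player has regret above $\varepsilon_0$ in $\mathcal N_i$, so (1) gives $\rho\varepsilon_0/2\le\varepsilon'$. Hence $\rho\le\frac12$.

Applying (1) to player $i$ now gives $\mathrm{val}_i(\text{risky})-\mathrm{val}_i(\text{safe})\le2\varepsilon'$. Since $\mathcal N_i$ is worth at least $\nu$ to $i$, the two checkers yield

$$x_i-4\varepsilon'\le\mathrm{val}_i(v_0)\le y_i+4\varepsilon'.$$

The claim follows from $0\le r_i(v_0)\le\varepsilon'$. ∎

*Proof of Theorem 6.* Apply Lemma 10 to $\mathcal G_n$, with $M=5$. The first property follows from Lemma 8. If $\varepsilon\le10^{-4}$, then $\varepsilon\le\varepsilon_0/20$ and $25\varepsilon\le1/100$, so Lemma 7 applies with error $25\varepsilon$. The play enters $\mathcal G_n$ with probability at least $1/5$, which gives the bound on its length. ∎

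### 4.3 Three players and an exact equilibrium

The games of Theorem 6 have no exact equilibrium. A third player lets us remove this limitation.

**Theorem 11.** *Fix $\varepsilon\in(0,\frac12)$. For every $n$, there is a three-player game with $O(n)$ vertices and edges, whose rewards and probabilities depend only on ε, such that:*

1. *some exact NE gives player 3 the payoff $1$;*
2. *every ε-NE that gives player 3 at least $1-\varepsilon$ uses a probability in $(0,2^{-2^n}]$.*

*There is also a three-player game of this size that has an exact NE and in which every $10^{-4}$-NE uses such a probability.*

We prove more generally that an additive error in the equilibrium can enforce polynomial inequalities up to a *relative* error. A *system* is a list of inequalities $P_j(z)\le Q_j(z)$ over $z\in[0,1]^n$. The polynomials have non-negative rational coefficients and degree at most $D$, and each monomial is written out as a product of variables.

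**Proposition 12.** *Given a system and a rational $\theta\in(0,1)$, one can construct in polynomial time a three-player game, with one designated edge for each variable, such that the following hold.*

1. *Every solution gives the probabilities of the designated edges in some NE where player 3 receives $1$.*
2. *Let $2\varepsilon<1-\theta$. In every ε-NE where player 3 receives at least $1-\varepsilon$, the probabilities $z$ of the designated edges satisfy, for all $j$,*

$$P_j(z)\le\lambda^{3D+1}Q_j(z),\qquad\text{where }\lambda=\frac{(1-\theta)(\theta+2\varepsilon)}{\theta(1-\theta-2\varepsilon)}.$$

*The number of edges is linear in the number of variables, inequalities, monomials and occurrences of variables.*

*Proof.* Scale each inequality so that the coefficients on either side sum to at most $1$.

*Construction.* The terminals are $\top=(1,1,0)$, $\bot=(0,0,0)$ and $t^*=(\theta,\theta,1)$. Each player $i\in\{1,2\}$ owns a hub $h_i$, which has an edge to $\bot$. At $v_0$, player 1 moves to $h_1$ or $v_1$. At $v_1$, player 2 moves to $h_2$ or $t^*$.

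A *fork* $F=F(w_1,w_2)$ is a fresh vertex of player 1 with two fresh successors $F',F''$, both owned by player 2. From $F'$ she moves to $w_1$ or $\top$. From $F''$ she moves to $w_2$ or $\bot$.

A *coin with targets* $(w_1,w_2)$ is a vertex of player 3. It moves to $F(w_1,w_2)$ on success and to $F(h_1,h_2)$ on failure. We again name success probabilities after their coins.

An *$i$-chain* is a sequence of coins in which the $i$-th target of each coin is the next coin. The $i$-th target of the last coin is $\top$, for a *winning* chain, or $\bot$, for a *losing* chain. An empty chain is the terminal itself. The *weight* of a chain is the product of its success probabilities.

Let $P$ be a non-negative combination of weights of winning $i$-chains, and $Q$ one of losing $i$-chains, each with coefficient sum at most $1$. The *test $P\le Q$ of player $i$* is a stochastic successor of $h_i$. It enters each winning chain with probability $\theta$ times its coefficient, and each losing chain with probability $1-\theta$ times its coefficient. Otherwise it returns to $h_i$.

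We use the following coins, where $o$ is an occurrence of the variable $z$.

| Coin | First target | Second target |
|---|---|---|
| $z$ | $\bot$ | $\top$ |
| $a_o$, for $o$ in some $P_j$ | next $a$-coin of its monomial, or $\top$ if last | $\bot$ |
| $b_o$, for $o$ in some $Q_j$ | $\top$ | $\bot$ |
| $c_o$, for $o$ in some $Q_j$ | next $c$-coin of its monomial, or $\bot$ if last | $\top$ |

Player 1 has the tests $P_j(a)\le Q_j(c)$ and $b_o\le z$. Player 2 has the tests $z\le a_o$ and $c_o\le b_o$. The designated edges are the success edges of the coins $z$.

*From solutions to equilibria.* Give every coin the value of its variable. Player 1 chooses $v_1$ at $v_0$, and $F''$ at every fork. Player 2 chooses $t^*$ at $v_1$, $w_1$ at $F'$, and $\bot$ at $F''$. The choices at the hubs are arbitrary. The payoff is $(\theta,\theta,1)$, so player 3 has no regret.

For $i\in\{1,2\}$, let $\varphi_i=\mu_i$ on terminals, and put:

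- $\varphi_i(v_0)=\varphi_i(v_1)=\varphi_i(h_i)=\theta$;
- $p\,\varphi_i(w_i)+(1-p)\theta$ at a coin with success probability $p$ and targets $(w_1,w_2)$;
- $\varphi_i(F(w_1,w_2))=\varphi_i(w_i)$;
- $\varphi_1(F')=\varphi_1(w_1)$, $\varphi_1(F'')=0$, $\varphi_2(F')=1$ and $\varphi_2(F'')=\varphi_2(w_2)$;
- $\theta+\theta(1-\theta)(P-Q)$ at a test $P\le Q$ of player $i$;
- $1$ at the other hub and at its tests.

The value at a test of player $i$ is the average over its successors. It is at most $\theta$, because $P\le Q$ holds. The other conditions for being excessive can be read off the list. Hence $\mathrm{val}_i(v_0)\le\theta$, and the profile is an NE.

*From equilibria to solutions.* The terminal $t^*$ is reached with probability at least $1-\varepsilon$. Let $\eta_i=\mathrm{val}_i(h_i)$. Then $\eta_1\le u_1(v_0)+\varepsilon\le\theta+2\varepsilon$. Two applications of (1) give $(1-\varepsilon)(\eta_2-\theta)\le\varepsilon$, so also $\eta_2\le\theta+2\varepsilon$.

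Under every profile, a fork satisfies

$$\mathrm{val}_1(F)\ge\mathrm{val}_1(F')\ge\mathrm{val}_1(w_1),\qquad\mathrm{val}_2(F)\ge\min\{\mathrm{val}_2(F'),\mathrm{val}_2(F'')\}\ge\mathrm{val}_2(w_2).$$

By induction on its length, an $i$-chain of weight $p$ is worth to player $i$ at least $\eta_i+p(1-\eta_i)$ if it is winning, and at least $\eta_i-p\eta_i$ if it is losing. So each test $P\le Q$ of player $i$ gives

$$\eta_i\ge\eta_i+\theta(1-\eta_i)P-(1-\theta)\eta_iQ,$$

and therefore $P\le\lambda Q$. In particular, $z\le\lambda a_o$ and $c_o\le\lambda^2z$. Since $\lambda\ge1$,

$$P_j(z)\le\lambda^DP_j(a)\le\lambda^{D+1}Q_j(c)\le\lambda^{3D+1}Q_j(z).\qquad∎$$

*Proof of Theorem 11.* Choose positive rationals $\theta<1-2\varepsilon$ and $\gamma\le1/(2\lambda^7)$. Apply Proposition 12 to the equations $z_0=\gamma$ and $z_{j+1}=\gamma z_j^2$ for $j<n$, each written as two inequalities. The system has a solution, which gives the first property.

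Every solution up to the factor $\lambda^7$ satisfies $0<z_0\le\frac12$ and $0<z_{j+1}\le z_j^2$. Hence $0<z_n\le2^{-2^n}$, which gives the second property.

For the last claim, take the game built for the error $\frac14$, with the constraint that player 3 receives $1$. Apply Lemma 10 with $M=7$, noting that $10^{-4}\le\varepsilon_0/28$ and $35\cdot10^{-4}\le\frac14$. ∎

## 5 Lower bounds for the limit existence problem

**Theorem 13.** *The unconstrained limit existence problem is NP-hard for two players and $\exists\mathbb R$-hard for three. With Theorem 2, the two-player problem is NP-complete, with or without constraints.*

*Proof.* Lemma 10 preserves the answer to the limit existence problem, so we may use constraints.

*Two players.* We reduce from subset sum, using the literal gadget of [ABCT25, Section 5]. Let $w_1,\dots,w_n$ be positive integers with sum $\Sigma$, and let $0\le w\le\Sigma$ be the target.

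The initial vertex moves to $p_j$ with probability $w_j/\Sigma$. At $p_j$, player 1 moves to $q_j$ or to a terminal $(0,1)$. At $q_j$, player 2 moves to a terminal $(1,1)$ or a terminal $(0,0)$. Both thresholds are $(w/\Sigma,1)$.

The game is acyclic, so payoffs and values are continuous in the profile. By compactness, the instance is positive exactly when it has an exact constrained NE.

Let $\beta_j$ be the probability of moving from $p_j$ to $q_j$, and $\gamma_j$ that of moving from $q_j$ to $(1,1)$. Player 2 receives $1$, and then has no regret, exactly when $\beta_j(1-\gamma_j)=0$ for all $j$. Player 1 has no regret exactly when $\gamma_j(1-\beta_j)=0$ for all $j$. Together, these conditions say that $\beta_j=\gamma_j\in\{0,1\}$. Player 1 then receives $\sum_j\beta_jw_j/\Sigma$. So the instance is positive exactly when some subset sums to $w$.

*Three players.* Deciding whether homogeneous quadratic equations with integer coefficients have a common solution in the unit simplex is $\exists\mathbb R$-complete [HS20, Proposition 1]. Write each equation, including $\sum_jz_j=1$, as two inequalities with non-negative coefficients. Apply Proposition 12 with $\theta=\frac12$, and require the payoff $1$ for player 3.

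A solution gives an exact constrained NE. Conversely, $\lambda\to1$ as $\varepsilon\to0$. If ε-constrained NEs exist for all ε, then any accumulation point of their designated probabilities solves the system. ∎

## 6 Conclusion and discussion

Stationary approximate equilibria of turn-based games can require double-exponentially small probabilities, as near-optimal strategies in concurrent games do. Two players and a constant error suffice for this. With three players, the existence of an exact equilibrium does not help either.

Any algorithm that writes these equilibria in fixed-point notation therefore needs exponential output size. A succinct notation, such as the floating-point one of [ABCT25], is necessary. This is a bound on representations, and it does not by itself raise the complexity of their promise problem.

All our results concern stationary strategies. We do not know whether the payoff of every stationary ε-NE can be approximated by an approximate equilibrium with polynomially many memory states and probabilities of polynomial bit size. We also made no attempt to optimise the constant $10^{-4}$.

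## References

- **[ABCT25]** A. Asadi, L. Brice, K. Chatterjee, K. S. Thejaswini. ε-Stationary Nash equilibria in multi-player stochastic graph games. FSTTCS 2025. arXiv:2508.15356.
- **[AC26]** A. Asadi, K. Chatterjee. The computational complexity of concurrent stochastic games: exact value and approximation. arXiv:2611.30447, 2026.
- **[BIT24]** S. Bose, R. Ibsen-Jensen, P. Totzke. Bounded-memory strategies in partial-information games. LICS 2024.
- **[CHI17]** K. Chatterjee, K. A. Hansen, R. Ibsen-Jensen. Strategy complexity of concurrent safety games. MFCS 2017.
- **[Con92]** A. Condon. The complexity of stochastic games. *Information and Computation* 96, 1992.
- **[FM13a]** S. K. S. Frederiksen, P. B. Miltersen. Approximating the value of a concurrent reachability game in the polynomial time hierarchy. ISAAC 2013.
- **[FM13b]** S. K. S. Frederiksen, P. B. Miltersen. Monomial strategies for concurrent reachability games and other stochastic games. RP 2013.
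- **[FTV96]** J. Flesch, F. Thuijsman, O. J. Vrieze. Recursive repeated games with absorbing states. *Mathematics of Operations Research* 21, 1996.
- **[FW84]** M. I. Freidlin, A. D. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, 1984.
- **[HKM09]** K. A. Hansen, M. Koucký, P. B. Miltersen. Winning concurrent reachability games requires doubly-exponential patience. LICS 2009.
- **[HN25]** K. A. Hansen, X. Nie. On the complexity of stationary Nash equilibria in discounted perfect information stochastic games. arXiv:2510.11550, 2025.
- **[HS20]** K. A. Hansen, S. C. Sølvsten. ∃ℝ-completeness of stationary Nash equilibria in perfect information stochastic games. MFCS 2020. arXiv:2006.08314.
- **[PT18]** J. Pitman, W. Tang. Tree formulas, mean first passage times and Kemeny's constant of a Markov chain. *Bernoulli* 24, 2018.
- **[Put94]** M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.
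- **[Sch86]** A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.
- **[Sol03]** E. Solan. Continuity of the value of competitive Markov decision processes. *Journal of Theoretical Probability* 16, 2003.
- **[Umm10]** M. Ummels. *Stochastic Multiplayer Games: Theory and Algorithms*. PhD thesis, RWTH Aachen, 2010.
- **[UW11]** M. Ummels, D. Wojtczak. The complexity of Nash equilibria in stochastic multiplayer games. *Logical Methods in Computer Science* 7, 2011.
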